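# Continual Classification Without a New Regularizer: The Standard L2 Penalty Keeps Its Sparsity Bias in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual logistic regression with the standard regularizer, an isotropic L2 penalty centered at the previous weights. On a single task, L2 regularization makes a two-layer diagonal linear network prefer sparse predictors. Karpel, Evron, Meir and Soudry argued that centering destroys this preference, and designed a replacement whose excess risk benefits from sparsity but does not vanish as tasks accumulate. We prove that no replacement is needed. From a small initialization, and with a strength that grows over time, the standard penalty attains excess risk $\tilde O(k/T)$ after $T$ tasks when the best predictor is $k$-sparse. This is the minimax rate of joint training up to logarithms. The bound holds for the last iterate, for heterogeneous tasks, and for correlated features with no incoherence condition. In the high-dimensional Gaussian model of Karpel et al., we go further and compute the risk exactly. The best schedule in a broad class comes within a universal factor, about $1.84$, of an oracle that stores all the data and is told the support. With a fixed strength, averaging the iterates reduces this factor to $1$.

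## 1 Introduction

A continual learner sees tasks one at a time and cannot return to old data. The simplest protection against forgetting is to charge $\|\theta-\theta_{t-1}\|^2$ for moving the weights. This penalty is well understood for linear predictors, and hence for networks in the kernel regime (Levinstein et al., 2025; Karpel et al., 2026a). Much less is known about its effect on a network that learns features.

Karpel et al. (2026b) raised this question for the two-layer diagonal linear network (DLN). On one task, an L2 penalty on the weights of a DLN equals an L1 penalty on its predictor. That equivalence rests on homogeneity, which centering breaks, and they concluded that the standard continual penalty loses the sparsity bias.

They therefore proposed a homogeneous substitute, the sign weighted L1 regularizer. In a Gaussian model where a fraction $s$ of the features is relevant, its excess risk is of order $s$. They also showed that no homogeneous regularizer does better, however many tasks arrive. A single layer with the L2 penalty reaches $\log T/T$, but gains nothing from sparsity. The learner thus appears to face a choice between exploiting sparsity and exploiting a long horizon.

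We show that the standard penalty on two layers does both. Its sparsity bias comes from a different source than homogeneity. The penalty makes each update multiplicative, so a coordinate leaves zero only when many tasks push it in the same direction.

Our contributions are the following.

- For general task distributions, in finite dimension:
  - With a growing strength, the last iterate has excess risk $\tilde O\big(1/T+\sum_j\min\{w_{\star,j}^2,1/T\}\big)$, where $w_\star$ is the best predictor. The schedule does not depend on the sparsity.
  - With a fixed strength, $k\cdot\mathrm{polylog}(d)$ single-example tasks suffice to learn a $k$-sparse predictor. The same penalty on one layer needs order $d$ such tasks.
- In the Gaussian model of Karpel et al. (2026b):
  - We derive the exact asymptotic risk as a function of the schedule, and minimize it. The result is of order $s/T$, about $1.84$ times the risk of joint training on the true support.
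  - We prove that averaged iterates attain that oracle risk exactly.

## 2 Setting: Continual Logistic Regression with the Standard Penalty

**Tasks.** The learner receives $T$ independent, identically distributed tasks. Task $t$ consists of $n\ge1$ examples $(x_{t,i},y_{t,i})\in\mathbb R^d\times\{0,1\}$. Examples within a task may be arbitrarily dependent, so each task can have its own low-dimensional subspace and its own labeling rule. With $\phi(z)=\log(1+e^z)$, the task loss is
$$L_t(w)=\frac1n\sum_{i=1}^n\big[\phi(x_{t,i}^\top w)-y_{t,i}\,x_{t,i}^\top w\big].$$

**Loss metric.** We measure the excess risk over the task distribution, $\mathcal E(w)=\mathcal L(w)-\inf\mathcal L$, where $\mathcal L=\mathbb E L_t$.

**Assumption 1.** Let $x$ be a uniformly chosen input of a random task. There are $\mu,M,\nu>0$ such that every unit vector $v$ satisfies
$$\mathbb E(v^\top x)^2\ge\mu,\qquad \mathbb E\exp\big((v^\top x)^2/M^2\big)\le2,$$
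and $\mathcal L$ has a minimizer $w_\star$ with $\|w_\star\|\le\nu$.

**The Gaussian model.** In this special case all examples are independent, $x\sim\mathcal N(0,I_d)$, and
$$\mathbb P(y=1\mid x)=\pi_\rho(x^\top w^\dagger),\qquad \pi_\rho=\rho+(1-2\rho)\phi',$$
for a teacher $w^\dagger$ and a noise level $\rho\in[0,\frac12)$. This is the model of Karpel et al. (2026b). Their inputs are smaller by a factor $\sqrt d$, which only changes units.

**Studied algorithm.** The DLN computes $w(\theta)=\theta_{(1)}\odot\theta_{(2)}$. Throughout, $\Lambda=\log(ndT)$ and $\alpha=(ndT)^{-2}$.

> **Algorithm 1: L2-regularized continual learning of a two-layer DLN**
>
> **Input:** strengths $\lambda_1,\dots,\lambda_T>0$.
>
> **Initialize** $\theta_{0,(1)}=2\alpha\mathbf 1$ and $\theta_{0,(2)}=0$.
>
> **For** $t=1,\dots,T$: $\quad\theta_t=\arg\min_\theta\ L_t(w(\theta))+\frac{\lambda_t}2\|\theta-\theta_{t-1}\|_F^2$.
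>
> **Output:** $w_T$, where $w_t=w(\theta_t)$.

**Notation.** We write $\eta_t=1/\lambda_t$ and $g_t=\nabla L_t(w_t)$. Products, powers and scalar functions of vectors act coordinatewise. Unmarked norms are Euclidean or operator norms, $v_A$ is the restriction of $v$ to a set $A$, and $Z\sim\mathcal N(0,1)$. The notation $\tilde O$ hides powers of $\Lambda$. All proofs are in the appendices.

## 3 Single Layer Analysis

Our baseline is the information-theoretic bound proved in the last appendix of Karpel et al. (2026b). In the Gaussian model with $d\ge2$, every estimator $\hat w$ with access to all $nT$ examples satisfies
$$\sup_{\|w^\dagger\|=\nu}\mathbb E\,\mathcal E(\hat w)\ \ge\ c_{\nu,\rho}\min\{1,\ d/(nT)\}.\tag{1}$$
Rotation invariance, used as in Ng (2004), shows that a single layer pays this price for every teacher.

**Proposition 1 (One layer cannot use sparsity).** *In the Gaussian model, let $w_0=0$ and $w_t=\arg\min_w L_t(w)+\frac{\lambda_t}2\|w-w_{t-1}\|^2$, with any deterministic positive strengths. For every teacher of norm $\nu$, including a $1$-sparse one,*
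$$\mathbb E\,\mathcal E(w_T)\ge c_{\nu,\rho}\min\{1,\ d/(nT)\}.$$

## 4 Two-Layer Analysis

### 4.1 From a Centered Penalty to Multiplicative Updates

Set $p=(\theta_{(1)}+\theta_{(2)})/2$ and $q=(\theta_{(1)}-\theta_{(2)})/2$. Then $w=p^2-q^2$ and $p_0=q_0=\alpha\mathbf 1$.

**Proposition 2 (Exact form of the update).** *Each step of Algorithm 1 has a unique solution, which solves a strictly convex problem in $(p^2,q^2)$. It satisfies $\|\eta_tg_t\|_\infty<1$ and*
$$p_t=\frac{p_{t-1}}{1+\eta_tg_t},\qquad q_t=\frac{q_{t-1}}{1-\eta_tg_t}.$$
*Consequently,*
$$p_t^2=\alpha^2e^{m_t+u_t},\qquad q_t^2=\alpha^2e^{m_t-u_t},\tag{2}$$
*where $u_t=-2\sum_{\tau\le t}\operatorname{artanh}(\eta_\tau g_\tau)$ and $m_t=-\sum_{\tau\le t}\log(1-\eta_\tau^2g_\tau^2)$.*

The effective step size of a coordinate is thus proportional to its magnitude. In the regimes we study, $m_t$ stays small, and a coordinate remains negligible until $|u_{t,j}|$ is of order $\log(1/\alpha)$.

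### 4.2 General Tasks: The Standard Penalty Adapts to Sparsity

Define the effective sparsity
$$k=\max\Big\{1,\ \sum_{j=1}^d\min\{1,\,Tw_{\star,j}^2\}\Big\}.$$
For $w_\star\ne0$, it is at most the number of nonzero coordinates. Apart from the floor at $1$, the quantity $k/T$ is the ideal risk of Donoho and Johnstone (1994).

**Theorem 3 (The standard penalty attains the sparse joint-training rate).** *Under Assumption 1, there are constants $C_0,C$, depending only on $(\mu,M,\nu)$, with the following property. If $T\ge Ck\Lambda^2$, each statement below holds for Algorithm 1 with probability at least $1-1/(ndT)$.*

*(a) With $\lambda_t=C_0\Lambda\sqrt T\,e^{\Lambda t/T}$,*
$$\mathcal E(w_T)\le C\Lambda^6\,\frac kT.$$

*(b) With any fixed strength $\lambda\ge C_0\Lambda^{3/2}\sqrt T$,*
$$\mathcal E(w_T)\le C\Big(\frac{\Lambda\sqrt k}{\lambda}+\frac{\Lambda^2k\lambda^2}{T^2}\Big).$$

**Near-optimality.** A task may repeat one Gaussian example $n$ times. Applying (1) to $k\ge2$ coordinates then shows that even joint training incurs order $k/T$ in the worst case. Part (a) is therefore optimal up to logarithms.

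**The role of depth.** For $T\ge k\cdot\mathrm{poly}(\Lambda)$, optimizing $\lambda$ in part (b) gives $\tilde O((k/T)^{2/3})$. So the sparsity bias is present even without a schedule. By Proposition 1, it is absent when the same penalty acts on one layer.

**Proof idea.** There are two obstacles. Noise keeps the large coordinates fluctuating far above the target accuracy for much of the run. Correlations can also activate irrelevant coordinates.

We handle the first by dividing out the linear response to the noise. What remains is a mirror descent whose gradient errors are, up to a small additive term, a small fraction of its distance to $w_\star$.

For the second, we use an asymmetry of the mirror potential. Activating a coordinate takes a total gradient of order $\Lambda$. Once active, an irrelevant coordinate adds only its own magnitude to the potential. False activations can therefore compound only by a factor $1+O(1/\Lambda)$ each time the error halves, and there are only $O(\Lambda)$ halvings.

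### 4.3 Gaussian Tasks: Exact Risk and the Optimal Schedule

**Sparsity modeling.** We now use the Gaussian model with the teacher prior of Karpel et al. (2026b). The entries of $w^\dagger$ are independent. Each is $0$ with probability $1-s$, and $\mathcal N(0,\nu^2/(sd))$ otherwise. We fix $s\in(0,1)$, $\delta,\nu>0$ and $\rho$, and let
$$d,T\to\infty,\qquad n/d\to\delta,\qquad T\le d,\qquad \log d=T^{o(1)}.\tag{3}$$

**The oracle.** Let $h(a)=\mathbb E\phi''(aZ)$. The function $ah(a)$ is strictly increasing, so there is a unique $\bar\nu\in(0,\nu]$ with $\bar\nu h(\bar\nu)=(1-2\rho)\nu h(\nu)$. Let $\varsigma^2=\mathbb E(\phi'(\bar\nu Z)-y)^2$, where $\mathbb P(y=1\mid Z)=\pi_\rho(\nu Z)$. Our benchmark is
$$\mathcal E_{\rm or}=\frac{\varsigma^2}{2h(\bar\nu)}\cdot\frac s{\delta T}.$$
This is the classical first-order excess risk of logistic regression on all $nT$ examples, restricted to the true support (van der Vaart, 1998, Chapter 5). For $\rho=0$ it is the Cramér–Rao value $s/(2\delta T)$.

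**Schedules.** Define normalized steps and their tail sums by
$$\gamma_t=\frac{2\bar\nu h(\bar\nu)}{\sqrt{sd}\,\lambda_t},\qquad \Gamma_t=\sum_{\tau=t}^T\gamma_\tau,\qquad\Gamma_{T+1}=0.$$
We call a deterministic schedule *admissible* if, for some fixed $\epsilon_0>0$ and all large $T$,
$$T^{-2}\le\gamma_t\le T^{-1/2-\epsilon_0}\ \text{ for all }t,\qquad \Gamma_1\ge T^{1/3+\epsilon_0}.$$
Finally, let $\psi(a)=\mathbb E\big[Z^2e^{-2a|Z|}\big]$.

**Theorem 4 (Exact risk of the standard penalty).** *In the limit (3), every admissible schedule satisfies*
$$\frac{\mathcal E(w_T)}{\mathcal E_{\rm or}}=(1+o_{\mathbb P}(1))\ T\sum_{t=1}^T\gamma_t^2\,\psi(\Gamma_t).$$

**Corollary 5 (The best schedule loses a universal factor).** *Let $J=\int_0^\infty\sqrt{\psi(a)}\,da$. Every admissible schedule has $\mathcal E(w_T)/\mathcal E_{\rm or}\ge J^2-o_{\mathbb P}(1)$. The schedule defined backward from $t=T$ by*
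$$\gamma_t=\min\Big\{T^{-3/5},\ \frac{(1+1/\log T)\,J}{T\sqrt{\psi(\Gamma_{t+1})}}\Big\}$$
*is admissible, has nondecreasing strengths, and gives $\mathcal E(w_T)/\mathcal E_{\rm or}\to J^2$ in probability.*

Numerical quadrature gives $J^2\approx1.84$. This constant does not depend on $s$, $\delta$, $\nu$ or $\rho$. It exceeds $1$ because coordinates of different sizes average the tasks at different speeds, and one scalar strength cannot suit them all. Keeping a running average removes this loss.

**Theorem 6 (A fixed strength with averaging matches the oracle).** *Let $\gamma_t\equiv T^{-3/5}$, $T_0=\lceil T/\log T\rceil$ and $\bar w=\frac1{T-T_0}\sum_{t>T_0}w_t$. In the limit (3), $\mathcal E(\bar w)/\mathcal E_{\rm or}\to1$ in probability.*

## 5 Related Work & Discussion

**Sparsity in continual learning.** The closest work is Karpel et al. (2026b), from which we take the question and the Gaussian model. We contradict none of their theorems, since their $\Omega(s)$ floor concerns homogeneous regularizers. We do overturn their motivating claim that the centered penalty loses the sparsity bias. Two differences in setup should be noted. Our network starts slightly away from zero. Also, they send $d\to\infty$ at fixed $T$, whereas in (3) the horizon grows with $d$, possibly much more slowly.

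**Continual L2 regularization.** For linear regression, Karpel et al. (2026a) find the optimal fixed strength, and Levinstein et al. (2025) show the benefit of increasing it. Taheri et al. (2025) show that in linearized networks the penalty acts as a change of step size. For weakly regularized homogeneous networks, Schliserman et al. (2026) prove local convergence and show that global convergence can fail. Our guarantees concern strong regularization and do not require a starting point near the solution.

**Implicit bias of diagonal networks.** The link between DLNs and mirror descent with the hyperbolic entropy is due to Woodworth et al. (2020), and that potential was introduced by Ghai et al. (2020). Proposition 2 is the proximal counterpart of formulas for explicit gradient steps in Even et al. (2023).

Vaškevičius et al. (2019) and Zhao et al. (2022) obtain fast sparse rates for batch gradient descent under restricted isometry conditions. Ding et al. (2025) study one-pass SGD with a quadratic parameterization and diagonal covariance. Theorem 3 allows any well-conditioned covariance.

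**Streaming sparse estimation.** The rate $k\log d/T$ is known for algorithms built for the purpose, using thresholding, L1 terms or restarts (Agarwal et al., 2012; Steinhardt et al., 2014; Juditsky et al., 2020). These have better logarithmic factors than Theorem 3. The new point here is that the unmodified continual penalty reaches the same rate up to logarithms.

**Borrowed techniques.** Our proofs use the suffix-averaging argument of Shamir and Zhang (2013), geometric step decay as in Ge et al. (2019), the linearization and averaging of Polyak and Juditsky (1992), and the leave-one-feature-out idea of El Karoui et al. (2013).

**Open directions.** The factor $\Lambda^6$ is probably improvable, and Theorem 3 does not benefit from independence within a task. We prove optimality of $J^2$ only among admissible schedules. Cyclic task orders, singular covariances, greater depth and ReLU activations are not covered.

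# Supplementary Materials: Proofs

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Rotate the teacher and all inputs by the same orthogonal matrix, keeping the labels. The rotated data follow the Gaussian model with the rotated teacher. The iterates rotate in the same way, so the excess risk is unchanged. Hence $\mathbb E\,\mathcal E(w_T)$ is constant on the sphere $\|w^\dagger\|=\nu$, and (1) applies. ∎

**Proof of Proposition 2.** The objective is
$$L_t(p^2-q^2)+\lambda_t\big(\|p-p_{t-1}\|^2+\|q-q_{t-1}\|^2\big),$$
which is coercive. Suppose inductively that $p_{t-1},q_{t-1}>0$. Flipping the sign of a negative entry lowers the penalty and preserves the loss, so every minimizer has $p,q\ge0$. On that orthant, the objective is strictly convex in $(p^2,q^2)$, because $-\sqrt{\cdot}$ is strictly convex. This gives uniqueness.

Stationarity reads $p_{t-1}=p_t(1+\eta_tg_t)$ and $q_{t-1}=q_t(1-\eta_tg_t)$. It forces $p_t,q_t>0$ and $|\eta_tg_t|<1$. Taking logarithms and summing gives (2). ∎

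## B Auxiliary Lemmas

Constants $c,C>0$ may change from line to line. They depend only on $(\mu,M,\nu)$, and in Appendix D also on $(s,\delta,\rho)$. We may assume $\Lambda\ge2$. Let $\mathcal F_t$ be generated by the first $t$ tasks, and set
$$\bar\eta=\max_t\eta_t,\qquad S=\sum_{t\le T}\eta_t,\qquad H=\nabla^2\mathcal L(w_\star).$$

### B.1 Elementary estimates

**Curvature.** We have $0<\phi''\le\frac14$ and $|\phi'''|\le1$. By the moment bounds in Assumption 1, the Hessian $\nabla^2\mathcal L(w)=\mathbb E[\phi''(x^\top w)xx^\top]$ is bounded and Lipschitz in operator norm.

For $\|w\|\le\nu+1$ and a unit vector $v$, Cauchy–Schwarz gives $\mathbb E[(v^\top x)^2\mathbf 1\{|x^\top w|>C\}]\le\mu/2$ when $C$ is large. Thus $\nabla^2\mathcal L\succeq cI$ on that ball. By convexity, every $w$ with $\Delta=\|w-w_\star\|$ satisfies
$$c\min\{\Delta,\Delta^2\}\le\mathcal E(w)\le C\Delta^2,\qquad\|\nabla\mathcal L(w)\|\le C\Delta.\tag{4}$$

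**Small steps.** If $\|\eta_tg_t\|_\infty\le\frac1{10}$, then $p^2$ and $q^2$ change by a relative amount at most $3|\eta_tg_t|$. Hence
$$|w_t-w_{t-1}|\le3|\eta_tg_t|\,(p_{t-1}^2+q_{t-1}^2).\tag{5}$$
If $\sum_{\tau\le t}\|\eta_\tau g_\tau\|_\infty^2\le\varepsilon\le\frac1{100}$, then (2) and $p^2+q^2\le|w|+2pq$ give
$$0\le m_t\le2\varepsilon,\qquad\Big|u_t+2\sum_{\tau\le t}\eta_\tau g_\tau\Big|\le\varepsilon,\qquad p_t^2+q_t^2\le|w_t|+3\alpha^2.\tag{6}$$
In that case (5) also gives $\|w_t\|\le2\|w_{t-1}\|+1$.

### B.2 The linear response to the noise

Fix a set $A$ of nonzero coordinates of $w_\star$. Let $w^\circ$ equal $w_\star$ on $A$ and zero elsewhere, and let $K=\operatorname{diag}|w^\circ|$. Given vectors $\xi_t$, to be chosen later, define $b_t$, $\zeta_t$ and $z_t$ by
$$g_t=\nabla\mathcal L(w_t)+\xi_t+b_t,\qquad\zeta_t=\zeta_{t-1}-2\eta_t(\xi_t+Hz_t),\qquad z_t=K\zeta_t,\qquad\zeta_0=0.\tag{7}$$
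Put $G=H^{1/2}KH^{1/2}$, and for $a\ge0$ let
$$\Pi_{\tau,t}(a)=\prod_{i=\tau}^t(1+2\eta_ia)^{-1},\qquad\omega_t(a)=2\eta_ta\,\Pi_{t,T}(a).$$
Solving (7) gives
$$\zeta_t=-\sum_{\tau\le t}2\eta_\tau H^{1/2}\Pi_{\tau,t}(G)H^{-1/2}\xi_\tau,\qquad H^{1/2}z_T=-\sum_{t\le T}\omega_t(G)H^{-1/2}\xi_t.\tag{8}$$
Telescoping, and expanding the product, give respectively
$$\sum_{\tau\le t}2\eta_\tau a\,\Pi_{\tau,t}(a)\le1,\qquad\omega_t(a)\le\min\Big\{2\eta_ta,\ \frac{\eta_t}{\sum_{\tau\ge t}\eta_\tau}\Big\}.\tag{9}$$

**Lemma 7 (Size of the linear response).** *Suppose $(\xi_t)$ is adapted and $\mathbb E[e^{v^\top\xi_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|v\|^2}$ for all $v$. With probability at least $1-e^{-2\Lambda}$, for all $t$ and $j$,*
$$\zeta_{t,j}^2\le C\Lambda\sigma^2\bar\eta S,\qquad K_{jj}\zeta_{t,j}^2\le C\Lambda\sigma^2\bar\eta,\qquad z_{T,j}^2\le C\Lambda\sigma^2\max_{\tau,\ a\le\|G\|}\omega_\tau(a).$$

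*Proof.* For deterministic $v_\tau$, the sum $\sum_\tau v_\tau^\top\xi_\tau$ is sub-Gaussian with variance proxy $2\sigma^2\sum_\tau\|v_\tau\|^2$. By a union bound, it suffices to bound $\sum_\tau\|v_\tau\|^2$ in three cases, using (8) and (9).

- For $\zeta_{t,j}$, it is at most $C\sum_\tau\eta_\tau^2\le C\bar\eta S$.
- For $K_{jj}^{1/2}\zeta_{t,j}$, use the polar decomposition $K^{1/2}H^{1/2}=OG^{1/2}$ with $O$ orthogonal. The sum is at most $C\sup_a\sum_\tau4\eta_\tau^2a\,\Pi_{\tau,t}(a)^2\le C\bar\eta$.
- For $z_{T,j}$, it is at most $C\sup_{a\le\|G\|}\sum_\tau\omega_\tau(a)^2$, and $\sum_\tau\omega_\tau(a)\le1$. ∎

### B.3 The denoised trajectory

We remove the linear response in logarithmic coordinates. Define
$$\hat u_{t,j}=\begin{cases}u_{t,j}+\operatorname{sign}(w^\circ_j)\,m_{t,j}-\zeta_{t,j},&j\in A,\\[2pt]-2\sum_{\tau\le t}\eta_\tau g_{\tau,j}-\zeta_{t,j},&j\notin A,\end{cases}$$
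and set $\hat w_t=2\alpha^2\sinh\hat u_t$ and $\Delta_t=\|\hat w_t-w_\star\|$. With $a_{t,j}=|\hat w_{t,j}-w_{\star,j}|$, let
$$D_t=\Lambda\sum_{j\in A}\min\Big\{a_{t,j},\ \frac{a_{t,j}^2}{|w_{\star,j}|}\Big\}+\|(\hat w_t)_{A^c}\|_1.$$

**Lemma 8 (Deterministic tracking).** *There are constants $R\ge1$ and $c_0\in(0,\frac1{100}]$ with the following property. Put $\varepsilon=c_0/\Lambda$. Assume that $S/\eta_t\le e^{3\Lambda}$ for all $t$, and that*
$$\max\{\|w_\star-w^\circ\|,\ T^{-2}\}\le\beta\le\varepsilon.$$
*Assume also that every $t\le T$ with $\max_{\tau<t}\|w_\tau\|\le R$ satisfies*

- (H1) $\ \|\zeta_t\|_\infty\le\varepsilon$ *and* $\sum_{\tau\le t}\|\eta_\tau g_\tau\|_\infty^2\le\varepsilon$;
- (H2) $\ \|K\zeta_t^2\|+\eta_t\|(g_t^2)_A\|+\|b_t\|\le\beta+\varepsilon\|(w_t)_{A^c}\|$.

*Then $\|w_t\|\le R$ for all $t\le T$, and for $0\le t_0<t\le T$:*

*(i) $\|w_t-w_\star-z_t\|\le C(\Delta_t+\beta)$ and $\|\hat u_t-\hat u_{t-1}\|\le C\eta_t(\Delta_t+\beta)$.*

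*(ii) $\Delta_t\le C(\Delta_{t_0}+\Lambda\beta)$.*

*(iii) If $r\ge C\beta$ and $\Delta_\tau>r$ for all $t_0<\tau<t$, then $\sum_{t_0<\tau<t}\eta_\tau\le CD_{t_0}/r^2$.*

*Proof.* In Steps 1 and 2, fix $t$ with $\max_{\tau<t}\|w_\tau\|\le R$. The constants in these two steps do not depend on $R$.

**Step 1: $\hat w$ follows a perturbed mirror descent.** We drop the index $t$. Put $\hat p^2=\alpha^2e^{\hat u}$ and $\hat q^2=\alpha^2e^{-\hat u}$, so that $\hat w=\hat p^2-\hat q^2$ and $\min\{\hat p^2,\hat q^2\}\le\alpha^2$. By (2), (6) and (H1), the ratios $p^2/\hat p^2$ and $q^2/\hat q^2$ are $1+O(\varepsilon)$. Hence
$$|w-\hat w|\le C\varepsilon(|\hat w|+\alpha^2).\tag{10}$$
Since $\sqrt d\,\alpha^2\le\beta$, this gives $\|w_{A^c}\|\le C(\Delta+\beta)$. The right side of (H2) is therefore at most $C(\varepsilon\Delta+\beta)$.

If $w_j^\circ>0$, then $p_j^2=\hat p_j^2e^{\zeta_j}$ exactly, and so
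$$w_j-\hat w_j-z_j=(\hat w_j-w_j^\circ)(e^{\zeta_j}-1)+w_j^\circ(e^{\zeta_j}-1-\zeta_j)+(\hat q_j^2e^{\zeta_j}-q_j^2).$$
The last term is $O(\varepsilon\hat q_j^2)$, and $\hat q_j^2\le\alpha^2+|\hat w_j-w_j^\circ|$. The case $w_j^\circ<0$ is symmetric. On $A^c$ we have $z=0$, and (10) applies. Combining the cases,
$$\|w-\hat w-z\|\le C\varepsilon\|\hat w-w^\circ\|+\|K\zeta^2\|+C\beta\le C(\varepsilon\Delta+\beta).\tag{11}$$

Next, $\|z\|\le\nu\varepsilon$, and Cauchy–Schwarz gives $\|z\|^2\le\nu\|K\zeta^2\|$. The Hessian is bounded and Lipschitz, so
$$\|\nabla\mathcal L(w)-\nabla\mathcal L(\hat w)-Hz\|\le C\|w-\hat w-z\|+C\|z\|(\Delta+\|z\|)\le C(\varepsilon\Delta+\beta).$$
The increment of $\hat u+\zeta$ is $-2\eta g$ on $A^c$, and $-2\eta g+O(\eta^2g^2)$ on $A$. Together with (7) and (H2), this yields
$$\hat u_t=\hat u_{t-1}-2\eta_t\big(\nabla\mathcal L(\hat w_t)+e_t\big),\qquad\|e_t\|\le C(\varepsilon\Delta_t+\beta).\tag{12}$$

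Let $\Phi(u)=2\alpha^2\sum_j\cosh u_j$. For $v\in\mathbb R^d$, let $u^v$ solve $\nabla\Phi(u^v)=v$, and define
$$\mathcal D(v,u)=\Phi(u)-\Phi(u^v)-\langle v,u-u^v\rangle\ge0.$$
Convexity of $\Phi$, and then of $\mathcal L$, gives
$$\begin{aligned}\mathcal D(v,\hat u_t)-\mathcal D(v,\hat u_{t-1})&\le\langle\hat w_t-v,\ \hat u_t-\hat u_{t-1}\rangle\\&\le-2\eta_t\big[\mathcal E(\hat w_t)-\mathcal E(v)-\|e_t\|\,\|\hat w_t-v\|\big].\end{aligned}\tag{13}$$

**Step 2: the risk of $\hat w$ is almost monotone.** Fix $t_0<t$, and let $\bar\Delta=\max_{t_0\le\tau\le t}\Delta_\tau$. For $t_0\le\tau<t$, let $\bar{\mathcal E}_\tau$ be the average of $\mathcal E(\hat w_i)$ over $\tau<i\le t$ with weights $\eta_i$.

Sum (13) over these $i$ with $v=\hat w_\tau$. Since $\mathcal D(\hat w_\tau,\hat u_\tau)=0$, we get
$$\bar{\mathcal E}_\tau\le\mathcal E(\hat w_\tau)+E,\qquad E=C(\varepsilon\bar\Delta+\beta)\bar\Delta.$$
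For $t_0<\tau<t$, put $\vartheta_\tau=\eta_\tau/\sum_{i=\tau}^t\eta_i$. Then
$$\bar{\mathcal E}_{\tau-1}=\vartheta_\tau\mathcal E(\hat w_\tau)+(1-\vartheta_\tau)\bar{\mathcal E}_\tau\ge\bar{\mathcal E}_\tau-\vartheta_\tau E.$$
The bound $\vartheta\le-\log(1-\vartheta)$ telescopes to $\sum_\tau\vartheta_\tau\le\log(S/\eta_t)\le3\Lambda$. Since $\bar{\mathcal E}_{t-1}=\mathcal E(\hat w_t)$, we obtain
$$\mathcal E(\hat w_t)\le\mathcal E(\hat w_{t_0})+C\Lambda(\varepsilon\bar\Delta+\beta)\bar\Delta.\tag{14}$$

**Step 3: boundedness, (i) and (ii).** We have $\|w_t\|\le2\|w_{t-1}\|+1\le3R$. For small $c_0$, (10) then gives $\Delta_\tau\le CR$ for all $\tau\le t$.

Apply (14) with $t_0=0$, where $\mathcal E(\hat w_0)=\mathcal E(0)\le\log2$. The error term is at most $Cc_0R^2$, which is at most $1$ if $c_0$ is small in terms of $R$. By (4) and (10), $\|w_t\|\le C_1$ for a constant $C_1\ge1$ that does not depend on $R$.

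Choose $R=C_1$, and then $c_0$. By induction, $\|w_t\|\le R$ for all $t$. In particular, $\Delta_t\le C$ and $c\Delta_t^2\le\mathcal E(\hat w_t)\le C\Delta_t^2$.

Part (i) now follows from (11), (12) and (4). For (ii), apply (14) at a time in $[t_0,T]$ where $\Delta$ is largest, with value $\bar\Delta$. This gives
$$c\bar\Delta^2\le C\Delta_{t_0}^2+Cc_0\bar\Delta^2+C\Lambda\beta\bar\Delta,$$
which implies (ii) when $c_0$ is small.

**Step 4: part (iii).** Take $v=w^\circ$ in (13), and note that $\mathcal E(w^\circ)\le C\beta^2$. When $\Delta_\tau>r\ge C\beta$, the bracket in (13) is at least $cr^2$. It therefore suffices to show that $\mathcal D(w^\circ,\hat u_{t_0})\le CD_{t_0}$. We check this coordinatewise, dropping the index $t_0$.

A coordinate $j\notin A$ contributes $2\alpha^2(\cosh\hat u_j-1)\le|\hat w_j|$.

A coordinate $j\in A$ contributes at most $a_j|\hat u_j-u_j^{w^\circ}|$. The second factor is at most $C\Lambda$, because $\alpha^2=e^{-4\Lambda}$ and both predictors are bounded. If $a_j\le|w_j^\circ|/2$, it is also at most $2a_j/|w_j^\circ|$, because $w\mapsto\operatorname{arsinh}(w/2\alpha^2)$ has derivative at most $1/|w|$. ∎

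## C Proof of Theorem 3

Let $A=\{j:w_{\star,j}^2\ge1/T\}$. Then $|A|\le k$ and $\|w_\star-w^\circ\|^2\le k/T$. For $C_0\ge1$, both schedules satisfy
$$\bar\eta\le\frac1{\Lambda\sqrt T},\qquad\bar\eta S\le\frac1{C_0^2\Lambda^3},\qquad S\le\sqrt T,\qquad\frac S{\eta_t}\le e^{2\Lambda}.\tag{15}$$

**The noise.** Take $\xi_t=g_t-\mathbb E[g_t\mid\mathcal F_{t-1}]$. The residuals $\phi'-y$ lie in $[-1,1]$, so
$$|v^\top g_t|\le\frac1n\sum_i|v^\top x_{t,i}|.$$
By Jensen's inequality and Assumption 1, the right side has sub-Gaussian norm at most $M\|v\|$. It is also independent of $\mathcal F_{t-1}$. Thus $\|\mathbb E[g_t\mid\mathcal F_{t-1}]\|\le C$, and Lemma 7 applies with $\sigma\le C$.

Call a task *bounded* if all its input entries are at most $C\sqrt\Lambda$ in absolute value. For large $C$, a task is unbounded with probability at most $e^{-4\Lambda}$.

We work on the event that all tasks are bounded and that Lemma 7 holds both for $A$ and for the empty set. This event has probability at least $1-e^{-\Lambda}$. On it, $\|g_t\|_\infty\le C\sqrt\Lambda$. For $C_0$ large, (15) then gives (H1), together with
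$$\Big\|2\sum_{\tau\le t}\eta_\tau\xi_\tau\Big\|_\infty\le\varepsilon,\qquad\|K\zeta_t^2\|+\eta_t\|(g_t^2)_A\|\le C\sqrt k\,\Lambda\bar\eta\le C\sqrt{k/T}.$$

**The bias.** By (7),
$$b_t=\mathbb E\big[\nabla L_t(w_t)-\nabla L_t(w_{t-1})\mid\mathcal F_{t-1}\big]+\nabla\mathcal L(w_{t-1})-\nabla\mathcal L(w_t).$$
Let $N_t=\|p_t\|^2+\|q_t\|^2$. For any bounded task $t$, (5) gives $\|w_t-w_{t-1}\|_1\le C\bar\eta\sqrt\Lambda\,N_{t-1}$. Each of its residuals therefore changes by at most $C\bar\eta\Lambda N_{t-1}$ between $w_{t-1}$ and $w_t$.

Test the conditional expectation against a unit vector. Bounded tasks contribute at most $C\bar\eta\Lambda N_{t-1}$. Unbounded tasks contribute at most $Ce^{-2\Lambda}$, by Cauchy–Schwarz. The remaining part of $b_t$ has norm at most $C\|w_t-w_{t-1}\|$. Since $N_{t-1}\le2N_t$ on our event,
$$\|b_t\|\le C\bar\eta\Lambda N_t+CT^{-2}.$$

We next bound $N_t$. By (6), $u_t$ is within $2\varepsilon$, in every coordinate, of the vector $-2\sum_{\tau\le t}\eta_\tau\mathbb E[g_\tau\mid\mathcal F_{\tau-1}]$. That vector has norm at most $CS$. So at most $CS^2$ coordinates have $|u_{t,j}|>2$, and all others have $p_{t,j}^2+q_{t,j}^2\le C\alpha^2$. Hence
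$$N_t\le\sqrt k\,\|w_t\|+CS\|(w_t)_{A^c}\|+Cd\alpha^2.$$
If $\|w_{t-1}\|\le R$, then $\|w_t\|\le3R$. For $C_0$ large, (15) now gives
$$\|b_t\|\le C\sqrt{k/T}+\varepsilon\|(w_t)_{A^c}\|.$$
Thus (H2) holds with $\beta=C\sqrt{k/T}$. The assumption $T\ge Ck\Lambda^2$ ensures $\beta\le\varepsilon$, so Lemma 8 applies.

**Halving the error.** Coordinates with $|\hat u_{t,j}|\le\Lambda$ contribute at most $d\alpha^2e^\Lambda\le\beta$ to $\|\hat w_t\|_1$. There are at most $\|\hat u_t\|^2/\Lambda^2$ other coordinates. By Cauchy–Schwarz,
$$D_t\le C\Big(\Lambda\sqrt k+\frac{\|\hat u_t\|}\Lambda\Big)(\Delta_t+\beta).\tag{16}$$

Let $r_*=C_*\Lambda\sqrt k/S$, where $C_*\ge1$ is chosen last. Since $S\le\sqrt T$, a large $C_*$ ensures $r_*\ge C\Lambda\beta$. Let $I\ge0$ be the least integer with $2^Ir_*\ge\nu$, so $I\le C\Lambda$. Set $r_i=2^{I-i}r_*$.

Put $t_0=0$, and note that $\Delta_0\le r_0$. Suppose $\Delta_{t_{i-1}}\le r_{i-1}$ for some $1\le i\le I$. Let $t_i$ be the first time $t\ge t_{i-1}$ with $\Delta_t\le r_i$. If there is none, set $t_i=T$ and say that stage $i$ fails. Write $U_i=\|\hat u_{t_i}\|$.

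By Lemma 8(iii), (16), and $\bar\eta\le1\le C/r_i$,
$$\sum_{t_{i-1}<t\le t_i}\eta_t\le\frac C{r_i}\Big(\Lambda\sqrt k+\frac{U_{i-1}}\Lambda\Big).\tag{17}$$
By Lemma 8(ii), $\Delta_t\le Cr_i$ throughout the stage. Lemma 8(i) and (17) then give
$$U_i\le\Big(1+\frac C\Lambda\Big)U_{i-1}+C\Lambda\sqrt k.$$
Since $U_0=0$ and $I\le C\Lambda$, every stage has $U_i\le C\Lambda^2\sqrt k$.

Substituting into (17), the steps used by all stages sum to at most
$$C\Lambda\sqrt k\sum_{i\le I}\frac1{r_i}\le\frac{2C}{C_*}S.$$
For large $C_*$ this is less than $S$, so no stage fails. Lemma 8(ii) gives $\Delta_T\le Cr_*$. By Lemma 8(i) and (4),
$$\mathcal E(w_T)\le C\|z_T\|^2+C\Lambda^2k/S^2.\tag{18}$$

**Part (b).** Here $S=T/\lambda$. Lemma 7 gives $\|z_T\|^2\le C\Lambda\bar\eta\|w^\circ\|_1\le C\Lambda\sqrt k/\lambda$. Substitute both into (18).

**Part (a).** Here $S\ge c\sqrt T/\Lambda^2$. For $t\le T-T/\Lambda$, we have $\sum_{\tau\ge t}\eta_\tau\ge\eta_tT/(e\Lambda)$. For later $t$, we have $\eta_t\le e/T$. Since $\|G\|\le C$, (9) gives $\omega_t(a)\le C\Lambda/T$ for all $t$ and all $a\le\|G\|$.

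The vector $z_T$ is supported on $A$, so Lemma 7 gives $\|z_T\|^2\le Ck\Lambda^2/T$. Now (18) yields $\mathcal E(w_T)\le C\Lambda^6k/T$. ∎

## D Proofs for Section 4.3

### D.1 Preliminaries

Write $\bar\gamma=\max_t\gamma_t$ and $V=\sum_t\gamma_t^2\psi(\Gamma_t)$. Note that $\eta_t$ is a constant multiple of $\sqrt d\,\gamma_t$. By (3) and admissibility, $\bar\gamma\ge T^{-2/3}$, and $T\bar\gamma^2\Lambda^a\to0$ for every fixed $a$.

**The function $\psi$.** It is decreasing and log-convex, so $|(\log\psi)'|\le2\mathbb E|Z|^3<4$. A change of variables shows that $a^3\psi(a)$ is increasing and bounded. In particular, $J<\infty$.

Both $\gamma_t\sqrt{\psi(\Gamma_t)}$ and $\gamma_t\sqrt{\psi(\Gamma_{t+1})}$ are within a factor $e^{2\bar\gamma}$ of $\int_{\Gamma_{t+1}}^{\Gamma_t}\sqrt\psi$. By Cauchy–Schwarz,
$$\sqrt{TV}\ge\sum_t\gamma_t\sqrt{\psi(\Gamma_t)}\ge e^{-2\bar\gamma}\int_0^{\Gamma_1}\sqrt\psi=J-o(1).\tag{19}$$

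**The teacher.** Stein's lemma gives
$$\nabla\mathcal L(w)=h(\|w\|)\,w-(1-2\rho)h(\|w^\dagger\|)\,w^\dagger.$$
So $w_\star$ is a positive multiple of $w^\dagger$. Let $A$ be their common support, so that $w^\circ=w_\star$. On $A$, write $w_j^\dagger=\nu Z_j/\sqrt{sd}$. With probability tending to one, the following hold.

- $|A|=(1+o(1))sd$, $\ \|w^\dagger\|=\nu+o(1)$, and $\max_j|Z_j|\le C\sqrt\Lambda$.
- $w_{\star,j}=(1+o(1))\bar\nu Z_j/\sqrt{sd}$, with the same factor for all $j\in A$.
- $\#\{j\in A:|Z_j|\le a\}\le Cda$ for all $a\ge d^{-4/9}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

In Lemmas 9–11 we condition on such a teacher. Assumption 1 then holds with fixed constants.

Let $\Sigma$ be the covariance of a single example's gradient at $w_\star$. By rotational symmetry about $w_\star$,
$$H=(h(\bar\nu)+o(1))I+H_1,\qquad\Sigma=(\varsigma^2+o(1))I+\Sigma_1,\tag{20}$$
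where $H_1$ and $\Sigma_1$ have bounded norm and rank at most one.

### D.2 Control of individual coordinates

**Lemma 9 (Leaving one feature out).** *With probability $1-o(1)$, every $t\le T$ with $\max_{\tau<t}\|w_\tau\|\le R$ satisfies $\|g_t\|_\infty\le C\sqrt{\Lambda/d}$ and $\max_{j\notin A}|u_{t,j}|\le1$.*

*Proof.* **An exact decomposition.** Fix $t$ and $j$. Let $X$ be the input matrix of task $t$, with columns $X_i$, and let $\ell=\phi'(Xw_t)-y$. Then $g_t=X^\top\ell/n$. By Proposition 2, $w_{t,i}=\Psi_i(g_{t,i})$, where
$$\Psi_i(g)=\frac{p_{t-1,i}^2}{(1+\eta_tg)^2}-\frac{q_{t-1,i}^2}{(1-\eta_tg)^2}$$
is decreasing on $|\eta_tg|<1$.

Solve step $t$ again with column $X_j$ set to zero and the same labels. Call the results $w',\ell',g'$. Put
$$v=w_{t,j}X_j,\qquad v'=\sum_{i\ne j}(w_{t,i}-w_i')X_i.$$
By the mean value theorem, $\ell-\ell'=Q(v+v')$. Here $Q$ is diagonal, and $Q_{ii}\in(0,\frac14]$ is a value of $\phi''$ between the two predictions on example $i$.

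Monotonicity of the maps $\Psi_i$ gives $\langle\ell-\ell',v'\rangle\le0$. Hence
$$4\|\ell-\ell'\|^2\le\langle\ell-\ell',v+v'\rangle\le\langle\ell-\ell',v\rangle.$$
It follows that $\|\ell-\ell'\|\le\|v\|/4$, and that
$$g_{t,j}=\chi_{t,j}+\kappa_{t,j}w_{t,j},\qquad\chi_{t,j}=\frac{X_j^\top\ell'}n,\qquad0\le\kappa_{t,j}\le\frac{\|X_j\|^2}{4n}.\tag{21}$$

**A high-probability event.** Condition on the past, the labels and the other columns. This fixes $\ell'\in[-1,1]^n$. The entries of $X_j$ are then independent. Each has a standard Gaussian density multiplied by a factor whose logarithm is $|w_j^\dagger|$-Lipschitz, because $\pi_\rho'\le\min\{\pi_\rho,1-\pi_\rho\}$.

By likelihood-ratio ordering, each entry lies stochastically between $\mathcal N(-|w_j^\dagger|,1)$ and $\mathcal N(|w_j^\dagger|,1)$. It can therefore be coupled to within $|w_j^\dagger|$ of a standard Gaussian. For $j\notin A$, the variable $\chi_{t,j}$ is conditionally a centered Gaussian of variance at most $1/n$.

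Union bounds now show that, with probability $1-o(1)$, the following hold for all $t$ and $j$.

- $|\chi_{t,j}|\le\bar\chi:=C\sqrt{\Lambda/d}$.
- If $j\notin A$, then $|\sum_{\tau\le t}\eta_\tau\chi_{\tau,j}|\le C\bar\gamma\sqrt{\Lambda T}=o(1)$.
- $\|X\|\le C\sqrt n$, and at least $3n/4$ entries of $X_j$ have absolute value at least $\frac14$.

**A uniform bound.** Let $W=C_2\bar\chi$, with $C_2\ge1$ chosen below. We prove by induction that $\|w_t\|_\infty\le W$ and $\|g_t\|_\infty\le CW$. Since $T(\bar\eta W)^2=o(1)$, the induction hypothesis and (6) give $p_{t-1}^2,q_{t-1}^2\le2W$.

If $w_{t,j}\ge0$, then (21) gives $g_{t,j}\ge-\bar\chi$, and so $w_{t,j}\le p_{t,j}^2\le3W$. The negative case is symmetric. By (21) again, $\|g_t\|_\infty\le CW$, and hence $\|w_t\|\le3R$.

Fix $j$ with $w_{t,j}\ne0$. The gradients on the other coordinates satisfy
$$\|(g_t-g')_{-j}\|\le\|X\|\,\|\ell-\ell'\|/n\le C|w_{t,j}|\le CW.$$
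On the range $|g|\le CW$, every $\Psi_i$ has Lipschitz constant $C\bar\eta W=o(1)$. Therefore $\|v'\|=o(\sqrt n\,|w_{t,j}|)$.

Both prediction vectors have norm at most $C\sqrt n$, since $\|w_t\|\le3R$ and $W\to0$. So $Q_{ii}\ge c$ for at least $3n/4$ examples, which gives $X_j^\top QX_j\ge cn$. Consequently,
$$\kappa_{t,j}=\frac{v^\top Q(v+v')}{nw_{t,j}^2}\ge c_1$$
for large $d$, where $c_1\in(0,1]$ does not depend on $C_2$.

Choose $C_2=1/c_1$. If $w_{t,j}>W$, then (21) gives $g_{t,j}>0$. This implies $w_{t,j}<\Psi_j(0)=w_{t-1,j}\le W$, a contradiction. The case $w_{t,j}<-W$ is symmetric, and the induction closes.

**Irrelevant coordinates.** Let $j\notin A$, and suppose $|u_{\tau,j}|\le1$ for $\tau<t$. Then $|u_{t,j}|\le2$, so $|w_{\tau,j}|\le C\alpha^2$ for all $\tau\le t$. By (6) and (21), $|u_{t,j}|\le o(1)+CS\alpha^2\le1$. ∎

### D.3 Reduction to the linear response

In (7), we now take $\xi_t=\nabla L_t(w_{t-1})-\nabla\mathcal L(w_{t-1})$. Given the past, this is an average of $n$ independent centered sub-Gaussian vectors. So Lemma 7 applies with $\sigma^2=C/n$.

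**Lemma 10 (The nonlinear remainder).** *With probability $1-o(1)$, for all $1\le t\le T$, we have $\|z_t\|\le C/\Lambda$ and*
$$\|w_t-w_\star-z_t\|\le C\Big(\frac\Lambda{\sum_{\tau\le t}\gamma_\tau}\Big)^{3/2}+C\Lambda^2\bar\gamma.$$

*Proof.* We work on the events of Lemmas 7 and 9, including the bound $\|X\|\le C\sqrt n$, and verify the hypotheses of Lemma 8. Let $\max_{\tau<t}\|w_\tau\|\le R$. Then
$$\|\zeta_t\|_\infty^2+\sum_{\tau\le t}\|\eta_\tau g_\tau\|_\infty^2\le CT\bar\gamma^2\Lambda,$$
which gives (H1). The same two lemmas give $\|K\zeta_t^2\|+\eta_t\|(g_t^2)_A\|\le C\Lambda\bar\gamma$.

Both $L_t$ and $\mathcal L$ have $C$-Lipschitz gradients. So (5) and (6) give
$$\|b_t\|\le C\|w_t-w_{t-1}\|\le C\sqrt\Lambda\,\bar\gamma.$$
Thus Lemma 8 applies with $\beta=C\Lambda\bar\gamma$. In particular, $\|z_t\|\le C\varepsilon$ for all $t$.

By Lemma 9 and (10), $\|(\hat w_t)_{A^c}\|_1\le Cd\alpha^2$. Suppose $\Delta_t\le2r$, where $\Lambda\beta\le r\le C$. Then $r\ge T^{-2/3}$, so $r^{2/3}\ge d^{-4/9}$.

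Split the sum defining $D_t$ at $|Z_j|=r^{2/3}$. For the at most $Cdr^{2/3}$ smaller coordinates, use the first term of the minimum and Cauchy–Schwarz. For the others, use the second term. This gives
$$D_t\le C\Lambda\sqrt d\,r^{4/3}.$$

By Lemma 8(iii), reducing $\Delta$ from $2r$ to $r$ uses normalized steps $\gamma$ that sum to at most $C\Lambda r^{-2/3}$. This includes the final step, since $\bar\gamma\le1$. Summing over dyadic scales, $\Delta$ falls to level $r$ by the time $\sum_{\tau\le t}\gamma_\tau$ reaches $C\Lambda r^{-2/3}$. Parts (ii) and (i) of Lemma 8 complete the proof. ∎

Call a time $t$ *early* if $\sum_{\tau<t}\gamma_\tau<\Lambda^2$.

**Lemma 11 (Concentration of the response).** *Let $B_1,\dots,B_T$ be matrices that depend only on the teacher, and put $F=\sum_t\|B_t\|_F^2$. Suppose that $\sum_t\|B_t\|^2=o(F)$ and $\sum_{t\text{ early}}\|B_t\|_F^2=o(F)$. Then*
$$\Big\|\sum_tB_t\xi_t\Big\|^2=(1+o_{\mathbb P}(1))\,\varsigma^2F/n.$$

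*Proof.* Let $\xi_t^\star=\nabla L_t(w_\star)$. The vectors $\xi_t-\xi_t^\star$ are martingale differences with conditional covariance at most
$$\frac Cn\min\{1,\|w_{t-1}-w_\star\|^2\}\,I.$$
By Lemma 10, the expectation of this minimum is $o(1)$, uniformly over times that are not early. Hence $\mathbb E\|\sum_tB_t(\xi_t-\xi_t^\star)\|^2=o(F/n)$.

The vector $Y=\sum_tB_t\xi_t^\star$ is a sum of $nT$ independent centered vectors $Y_{t,i}$. Its covariance is $\mathsf C=\frac1n\sum_tB_t\Sigma B_t^\top$. By (20),
$$\operatorname{tr}\mathsf C=(1+o(1))\varsigma^2F/n,\qquad\|\mathsf C\|=o(F/n).$$
Sub-Gaussianity gives $\mathbb E\|Y_{t,i}\|^4\le C\|B_t\|_F^4/n^4$. Expanding the square,
$$\operatorname{Var}\|Y\|^2\le2\|\mathsf C\|\operatorname{tr}\mathsf C+\sum_{t,i}\mathbb E\|Y_{t,i}\|^4=o(F^2/n^2).$$
Chebyshev's inequality finishes the proof. ∎

### D.4 Proof of Theorem 4

By Lemma 10 and admissibility, $\|w_T-w_\star-z_T\|=o_{\mathbb P}(T^{-1/2})$. In view of (8), we apply Lemma 11 with $B_t=\omega_t(G)H^{-1/2}$.

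**Removing the rank-one terms.** The spectra of $G$ and $K$ lie in $[0,C\sqrt{\Lambda/d}]$. On this interval, $\omega_t\le C\bar\gamma\sqrt\Lambda$ by (9). Therefore $\sum_t\|B_t\|^2\le CT\bar\gamma^2\Lambda=o(1)$.

Each $\omega_t$ is unimodal, because $\log\omega_t(a)$ is concave in $\log a$. So $f=\sum_t\omega_t^2$ has supremum and total variation $o(1)$ on the interval.

Let $h_d=h(\bar\nu)+o(1)$ be the scalar part of $H$ in (20). The matrix $G$ has the same spectrum as $K^{1/2}HK^{1/2}$, which differs from $h_dK$ by a matrix of rank at most one. By interlacing, their eigenvalue counting functions differ by at most one. Hence
$$F=\operatorname{tr}\big(f(G)H^{-1}\big)=\frac1{h_d}\sum_{j\in A}f(h_dK_{jj})+o(1).$$

**Averaging over the teacher.** Since $\bar\gamma\max_j|Z_j|\to0$, uniformly in $t$ and $j$,
$$\omega_t(h_dK_{jj})=(1+o(1))\,\gamma_t|Z_j|\exp\big(-(1+o(1))\Gamma_t|Z_j|\big).$$
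Fix $a\in[\frac12,2]$, and consider the independent variables $\sum_t\gamma_t^2Z_j^2e^{-2a\Gamma_t|Z_j|}$ for $j\in A$. Comparison with an integral bounds each by $\bar\gamma|Z_j|$. Their mean is $\sum_t\gamma_t^2\psi(a\Gamma_t)$, which lies between $V$ and $a^{-3}V$.

By (19), their empirical average has relative variance at most $C\bar\gamma^2T^2/d$. This tends to zero because $T\le d$. Letting $a$ approach $1$ from both sides gives
$$F=(1+o_{\mathbb P}(1))\,\frac{sd\,V}{h(\bar\nu)}.$$
In particular, $F\ge cd/T\ge c$ with probability tending to one.

**Early times.** At an early time, $\Gamma_t\ge\Gamma_1/2$. So (9) gives
$$\sum_{t\text{ early}}\|B_t\|_F^2\le Cd\sum_{t\text{ early}}\frac{\gamma_t^2}{\Gamma_t^2}\le\frac{Cd\,\bar\gamma\Lambda^2}{\Gamma_1^2}=o(d/T).$$

Both hypotheses of Lemma 11 hold, and so
$$\tfrac12z_T^\top Hz_T=(1+o_{\mathbb P}(1))\frac{\varsigma^2sV}{2h(\bar\nu)\delta}=(1+o_{\mathbb P}(1))\,TV\,\mathcal E_{\rm or}.$$
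By (19), the remainder $w_T-w_\star-z_T$ is negligible compared with $z_T$. Also $\|z_T\|\to0$ in probability, and the Hessian is Lipschitz. Therefore $\mathcal E(w_T)=(1+o_{\mathbb P}(1))\frac12z_T^\top Hz_T$. ∎

### D.5 Proof of Corollary 5

The lower bound follows from Theorem 4 and (19).

Now consider the stated schedule. Since $\psi$ is decreasing and at most $1$, the steps are nonincreasing and lie in $[T^{-2},T^{-3/5}]$ for large $T$. Moreover,
$$\gamma_t^2\psi(\Gamma_t)\le\gamma_t^2\psi(\Gamma_{t+1})\le(1+1/\log T)^2J^2/T^2,$$
so $TV\le J^2+o(1)$.

Each step with $\gamma_t<T^{-3/5}$ satisfies
$$\int_{\Gamma_{t+1}}^{\Gamma_t}\sqrt\psi\ \ge\ e^{-2\bar\gamma}(1+1/\log T)\,J/T.$$
These integrals sum to at most $J$. Hence, for large $T$, at least $T/(2\log T)$ steps equal $T^{-3/5}$. This gives $\Gamma_1\ge T^{2/5}/(2\log T)$, so the schedule is admissible with $\epsilon_0=1/20$. Theorem 4 completes the proof. ∎

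### D.6 Proof of Theorem 6

The schedule $\gamma_t\equiv\gamma=T^{-3/5}$ is admissible. Let $\eta$ be the corresponding step and $T'=T-T_0$. Bars denote averages over $T_0<t\le T$. None of these times is early, and Lemma 10 gives
$$\|\bar w-w_\star-\bar z\|=o_{\mathbb P}(T^{-1/2}).$$
Sum (7) over $T_0<t\le T$ and restrict to $A$:
$$H_{AA}\bar z_A=-\bar\xi_A-\frac{(\zeta_T-\zeta_{T_0})_A}{2\eta T'}.$$

Lemma 7 gives $\zeta_{t,j}^2\le C\Lambda\gamma\min\{T,1/|Z_j|\}$ for $j\in A$. Since $\mathbb E\min\{T,1/|Z|\}\le C\Lambda$, Markov's inequality gives $\max_t\|(\zeta_t)_A\|^2=O_{\mathbb P}(\Lambda^2\gamma d)$. The squared norm of the last term above is therefore
$$O_{\mathbb P}\big(\Lambda^2/(\gamma T^2)\big)=o_{\mathbb P}(1/T).$$

Finally, apply Lemma 11 with $B_tv=H_{AA}^{-1/2}v_A/T'$ for $t>T_0$, and $B_t=0$ otherwise. By (20),
$$F=\frac{\operatorname{tr}(H_{AA}^{-1})}{T'}=(1+o(1))\frac{sd}{h(\bar\nu)T},\qquad\sum_t\|B_t\|^2\le\frac CT=o(F).$$
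Hence $\frac12\bar z^\top H\bar z=(1+o_{\mathbb P}(1))\,\mathcal E_{\rm or}$. The quadratic expansion used for Theorem 4 gives the same asymptotics for $\mathcal E(\bar w)$. ∎
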